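# THE OPTIMAL TRADEOFF BETWEEN SUBSET SIZE AND LEARNER QUERIES IN DATA SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider data subset selection with a black-box learner: by retraining on subsets of a pool of $m$ labeled points, find a small subset that trains the learner to zero pool error. Suppose the learner can return $N$ hypotheses and has a teaching set of size $d\le m/2$, and let $D=d\ln(m/d)$. The best guarantee known to us is a subset of size $O(d(\log N+\log\log m))$ after $O(D)$ queries to the learner. We show that for every $r\ge2$, $O(rD)$ queries yield size $O(d\lceil\log N/\log r\rceil)$, and we determine the optimal tradeoff. Under mild growth conditions, size $a\,d\ln N$ is achievable with $bD$ queries if $e^{-1/a}+e^{-1/b}>1$, and no algorithm achieves it if $e^{-1/a}+e^{-1/b}<1$. The lower bounds need no hardness assumption. The optimal algorithm is efficient given an NP oracle, and a polynomial-time variant attains every $a>1$.

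## 1 INTRODUCTION

A small part of a training set often teaches a model as much as the whole. When the training procedure is a black box, one finds such a part by training on candidate subsets and inspecting the predictions. Two costs matter: the size of the final subset and the number of training runs, or *queries*.

Machine teaching gives a benchmark for the size, namely the size $d^*$ of a smallest teaching set (Goldman & Kearns, 1995). For a pool of $m$ points and $N$ possible hypotheses, Dasgupta et al. (2019) and Cicalese et al. (2020) come within a factor $O(\log m\log N)$ of it. The paper *Data Subset Selection via Machine Teaching*, which we call DSS, removes the factor $\log m$. Given $\hat d\ge d^*$ and $\hat N\ge N$, its main theorem provides, with probability $1-\delta$,

$$\text{size } O\big(\hat d(\log\hat N+\log\log m+\log(1/\delta))\big)\quad\text{within}\quad O(d^*\log(m/d^*))\text{ queries}.$$

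DSS supports the factor $\log N$ with the computational hardness of set cover. That argument limits the teacher's own computation, and it leaves open how small a subset the training runs can reveal. The query lower bound of DSS for approximation ratio $k$ also falls short of its upper bound by a factor $\log^2k$.

We resolve both questions in a broad range of parameters. In the table, $d\ge d^*$, $D=d\ln(m/d)$, and the success probability is constant. Each of our rows is an upper bound with a matching lower bound, under the conditions of Corollary 2.

| | Subset size | Queries |
|---|---|---|
| DSS | $O(d(\log N+\log\log m))$ | $O(D)$ |
| This paper | $kd$, for $k\ge\ln N$ | $\Theta\big(D/\ln(2k/\ln N)\big)$ |
| This paper | $(1+o(1))\,d\ln N\big/\ln\frac1{1-e^{-1/b}}$ | $bD$, for fixed $b$ |
| This paper | $(1+o(1))\,d\ln N/\ln r$ | $rD$, for $r\to\infty$ |
| This paper | $kd$, for a fixed integer $k$ | $N^{1/k+o(1)}$ |

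Our contributions are:

- An algorithm that attains any prescribed integer approximation ratio, with a query bound valid for all parameters (Theorem 1).
- A matching lower bound, including the leading constants of both costs (Theorem 2).
- A lower bound over a wide range of query budgets for the ranked learners of DSS (Theorem 3).

Sections 2 and 3 give the setting and the algorithms, and Section 4 gives the optimality results. Sections 5 and 6 cover earlier work and open questions. All proofs are in the appendices.

## 2 SETTING

Fix a labeled pool indexed by $[m]$ and a deterministic learner. For $S\subseteq[m]$, let $E(S)$ be the set of pool points misclassified after training on $S$. A query reveals $E(S)$, and $S$ is *valid* if $E(S)=\emptyset$. Except in Section 3.3, the learner is *interpolating*: $E(S)\cap S=\emptyset$ for all $S$.

Let $\mathcal E=\{E(S):S\subseteq[m]\}\setminus\{\emptyset\}$, which we assume is nonempty. As in DSS, $d^*$ is the least size of a set that meets every member of $\mathcal E$. Throughout, $N\ge2$ is an upper bound on the number of hypotheses the learner can return, where hypotheses that agree on the pool are identified. Thus $|\mathcal E|\le N$. We write $\mathcal L(m,d,N)$ for the class of such learners with $d^*\le d$. With $D=d\ln(m/d)$,

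$$D\le\ln\binom md\le D+d.$$

A *teacher* is a randomized adaptive algorithm. It may know $m,d,N$, query sets of any size, and compute without limit. It *$(s,T)$-succeeds* if it outputs a valid set of size at most $s$ after at most $T$ queries.

## 3 METHOD

The algorithm of DSS samples points independently. We sample whole candidate solutions instead, which preserves information about which points work well together.

### 3.1 MAIN ALGORITHM

The teacher tracks all $d$-sets that meet every error set seen so far. It trains on the union of $k$ random ones. Any error set it receives must avoid all $k$ of them, so that set is likely to eliminate many other candidates too.

---

**Algorithm 1**

**Input:** integers $d\in[m]$ and $k\ge1$.

Let $V_1$ be the family of all $d$-subsets of $[m]$. For $t=1,2,\dots$:

1. Draw $k$ independent uniform members of $V_t$, and let $S_t$ be their union.
2. Query $E_t=E(S_t)$. If $E_t=\emptyset$, **return** $S_t$.
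3. Set $V_{t+1}=\{K\in V_t:K\cap E_t\ne\emptyset\}$. If this is empty, **return** "$d$ is too small".

---

Each draw asks for a uniform witness of an NP relation. With an NP oracle this takes expected polynomial time (Bellare et al., 2000). Without one, we can use the following form of Clarkson's (1995) reweighting.

---

**Algorithm 2**

**Input:** an integer $s\ge1$ and a real $\beta>1$.

Give each point weight 1. For $t=1,2,\dots$:

1. Form $S_t$ from $s$ independent draws, with probabilities proportional to the weights.
2. Query $E_t=E(S_t)$. If $E_t=\emptyset$, **return** $S_t$.
3. Multiply the weight of each point of $E_t$ by $\beta$.

---

### 3.2 ALGORITHMIC ANALYSIS

**Theorem 1.** *Algorithm 1 queries only sets of size at most $kd$, and it reports "$d$ is too small" only if $d<d^*$. For every integer $T\ge1$,*

$$\Pr[\text{more than $T$ queries}]\le\left[N\left(1-\binom md^{-1/T}\right)^{k}\right]^T.\tag{1}$$

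*In particular, this probability is at most $2^{-T}$ whenever $T\ge T_0$, where*

$$T_0=\frac{\ln\binom md}{-\ln\left(1-(2N)^{-1/k}\right)}\le(2N)^{1/k}\ln\binom md.$$

The algorithm does not need to know $N$, and its size bound holds on every run. The next statement can be compared directly with the main theorem of DSS.

**Corollary 1.** *Given $N$, $\delta\in(0,1)$ and $r\ge2$, but no bound on $d^*$, a teacher can find with probability at least $1-\delta$ a valid set of size at most*

$$2d^*\left(1+\frac{\ln N}{\ln r}\right)+\ln\frac1\delta$$

*within $O(r\,d^*\log(em/d^*))$ queries.*

At $r=2$ this has the query order of DSS, drops the $\log\log m$ term, and makes the cost of confidence additive. Any $r\to\infty$ gives approximation ratio $o(\log N)$ as $N\to\infty$, for fixed $\delta$. For example, a binary class of VC dimension $v$ has $N\le(m+1)^v$, so $r=m$ gives size $O(vd^*)$ with polynomially many queries.

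**Proposition 1.** *If $d^*\le d\le m$, Algorithm 2 makes more than $T$ queries with probability at most*

$$N^T\exp\left(-\frac{s(T\ln\beta-D)}{d(\beta-1)}\right).$$

*Fix $a>1$ and $b>1/(\ln a-1+1/a)$. With $\beta=a$, $s=\lceil ad\ln N\rceil$ and $T=\lceil bD\rceil$, this probability is at most $N^{-cT}$ for a constant $c=c(a,b)>0$.*

So polynomial time and $O(D)$ queries suffice for any leading constant above 1. The proof in DSS gives $16e^2$. Approximating set cover within $a\ln n$ is NP-hard for each fixed $a<1$, where $n$ is the instance size (Dinur & Steurer, 2014). By the equivalence of teaching and set cover, no polynomial-time teacher attains a constant below 1 for all parameters unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.3 NON-INTERPOLATING LEARNERS

The upper bounds use only that each answer is disjoint from its query and that there are at most $N$ possible answers. They therefore apply to any learner after *error squashing* (Cicalese et al., 2020; DSS), which replaces $E(S)$ by $E(S)\setminus S$. Here $N$ and $d^*$ refer to the squashed answers, and the returned set contains all the errors of the model trained on it.

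## 4 THEORY

We now show that Algorithm 1 makes the best possible use of its queries.

### 4.1 NOTATION DEFINITIONS

A sequence of parameters $(m,d,N)$ is *regular* if

$$m/d\to\infty,\qquad \ln N=(m/d)^{o(1)},\qquad D=N^{o(1)}.$$

Examples are $N=m$ with $d$ polylogarithmic in $m$, and $N\approx m^{\ln m}$ with $d\approx\sqrt m$. Some conditions of this kind are necessary. If $\ln N\gg m/d$, the whole pool has size $o(d\ln N)$. If $N\ll D$, Algorithm 1 with $k=1$ finishes in $o(D)$ queries, since it never receives the same error set twice.

### 4.2 RANKED LEARNERS

A *ranked learner* has an ordered list of hypotheses, one of which is correct on the whole pool. It returns the first hypothesis consistent with its training set. These are the interpolating ranked minimal error learners of DSS. For them, a set is valid exactly when it meets every member of $\mathcal E$.

### 4.3 LOWER BOUNDS

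**Theorem 2.** *Fix $a,b>0$ and a regular sequence.*

1. *If $e^{-1/a}+e^{-1/b}>1$, then Algorithm 1 with $k=\lfloor a\ln N\rfloor$ $(ad\ln N,\,bD)$-succeeds with probability $1-o(1)$ on every learner in $\mathcal L(m,d,N)$.*
2. *If $e^{-1/a}+e^{-1/b}<1$, then there is a distribution on $\mathcal L(m,d,N)$ on which every teacher $(ad\ln N,\,bD)$-succeeds with probability $o(1)$.*

The hard learner has random error sets that all meet a hidden $d$-set. Showing that the teacher cannot recover this set is not enough, since recovering a constant fraction of it would already reduce the subset size. We prove that below the threshold an adaptive teacher cannot locate even a small constant fraction of it.

The next bound gives up the sharp constant in the number of queries. In exchange it covers many more budgets and holds for ranked learners.

**Theorem 3.** *Fix $\gamma\in(0,1/2]$ and let $N$ exceed a constant depending only on $\gamma$. Let $k\ge1$ be real with $kD\le N^{\gamma/2}$, and put*

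$$R=\left(\frac{\gamma m}{40kd}\right)^{\gamma d},\qquad\alpha=1-N^{-(1-\gamma)^2/k}.$$

*There is a distribution on ranked learners in $\mathcal L(m,d,N)$ on which every teacher $(kd,T)$-succeeds with probability less than $1/2$ whenever*

$$0\le T\le\min\left\{\frac{\sqrt R}4-1,\ \frac{\ln R}{4\ln(1/\alpha)}\right\}.$$

Call $(s,T)$ *achievable* if some teacher $(s,T)$-succeeds with probability at least $1/2$ on every learner in $\mathcal L(m,d,N)$.

**Corollary 2.**

1. *Along a regular sequence, suppose $T=\Omega(D)$ and $\ln T=o(\min\{D,\ln N\})$. The least size achievable with $T$ queries is*
$$(1+o(1))\,\frac{d\ln N}{-\ln(1-e^{-D/T})}.$$
2. *Let $m/d$ and $N$ be sufficiently large, and let $k$ be an integer with $\ln N\le k\le\sqrt{m/d}$ and $kD\le N^{1/4}$. The least number of queries achieving size $kd$ is $\Theta(D/\ln(2k/\ln N))$.*
3. *Fix an integer $k\ge1$. Along a regular sequence with $\ln N=o(D)$, the least number of queries achieving size $kd$ is $N^{1/k+o(1)}$.*

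*Parts 2 and 3, and part 1 when $T/D\to\infty$, also hold for the subclass of ranked learners.*

## 5 RELATED WORK

The closest work is DSS, whose model and benchmark we use. Corollary 2 closes its logarithmic gap in queries, although the lower bound of DSS also covers smaller $N$. Dasgupta et al. (2019) and Cicalese et al. (2020) require nested queries and build on online set cover (Alon et al., 2009). For ranked learners, our problem is an implicit hitting set problem in the sense of Chandrasekaran et al. (2011). Inane et al. (2026) prove limits on data selection for a different objective, population risk.

Sampling consistent candidates is an established way to imitate the halving algorithm (Littlestone, 1988). Bshouty et al. (1996) use an NP oracle to query majority votes of such samples. Hellerstein et al. (2012) use such votes to trade hypothesis size against equivalence queries for DNF. Gupta et al. (2021) maintain the same candidate family as Algorithm 1 for random-order set cover, where they obtain a logarithmic ratio.

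The update in Algorithm 2 is also known. It comes from Clarkson (1995) and was applied to hitting sets by Brönnimann & Goodrich (1995). Brise & Gärtner (2011) reweight in every round, and Assadi et al. (2019) use larger multipliers to save rounds. We claim only the bound in Proposition 1.

Our random error sets are distributed like positive tests in Bernoulli group testing. Theorem 2 is an adaptive relative of the all-or-nothing results for that model (Truong et al., 2020; Niles-Weed & Zadik, 2021; Coja-Oghlan et al., 2022). The use of a fractional moment follows Gallager (1965), whose method Atia & Saligrama (2012) brought to group testing.

## 6 DISCUSSION

The ratio $\ln N$ is a limit on efficient teachers. A teacher limited only by training runs can pass it, and Theorem 2 gives the exact price. Two questions remain open: whether the constants of Theorem 2 are also optimal for ranked learners when $T=\Theta(D)$, and whether a polynomial-time teacher can reach the optimal curve when $a>1$. Like the analysis in DSS, our results concern pool error and make no claim about test error.

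## A APPENDIX OVERVIEW

Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D Corollary 2. Besides textbook inequalities, we use Harris's (1960) inequality: under a product measure $\mu$ on the subsets of a finite set, increasing events $A,B$ satisfy $\mu(A\cap B)\ge\mu(A)\mu(B)$.

## B UPPER BOUND PROOFS

Both algorithms are analyzed by a union bound over whole sequences of answers.

### B.1 PROOF OF THEOREM 1

The size bound is immediate. If $d\ge d^*$, some $d$-set meets every member of $\mathcal E$ and is never discarded.

A run with more than $T$ queries has $(E_1,\dots,E_T)\in\mathcal E^T$ and $V_{T+1}\ne\emptyset$. Fix such a sequence. It determines $V_1,\dots,V_{T+1}$, and hence the fraction $x_t=1-|V_{t+1}|/|V_t|$ of candidates in $V_t$ that are disjoint from $E_t$.

By interpolation, the $t$-th answer can equal $E_t$ only if all $k$ fresh draws are disjoint from $E_t$. So the sequence occurs with probability at most $\prod_tx_t^k$. Also $\prod_t(1-x_t)=|V_{T+1}|/|V_1|\ge\binom md^{-1}$. Two applications of the AM–GM inequality give

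$$\Big(\prod_tx_t\Big)^{1/T}\le1-\frac1T\sum_t(1-x_t)\le1-\binom md^{-1/T}.$$

Summing over at most $N^T$ sequences proves (1). The condition $T\ge T_0$ is equivalent to the bracket in (1) being at most $1/2$. The bound on $T_0$ follows from $-\ln(1-y)\ge y$. ∎

### B.2 PROOF OF COROLLARY 1

For a given $d$, set

$$T=\lceil rd\ln(em/d)\rceil,\qquad k=\left\lceil\frac{\ln N+T^{-1}\ln(1/\delta)}{\ln r}\right\rceil.$$

Then $1-\binom md^{-1/T}\le T^{-1}\ln\binom md\le1/r$, so (1) is at most $(Nr^{-k})^T\le\delta$. Since $T\ln r\ge d$, we have $kd\le d(1+\ln N/\ln r)+\ln(1/\delta)$.

Run Algorithm 1 for $d=1,2,4,\dots$, capped at $m$, giving each run its own budget $T$. Stop at the first valid set. The first value $d\ge d^*$ is less than $2d^*$, and that run succeeds with probability at least $1-\delta$. The budgets up to that run sum to $O(rd^*\log(em/d^*))$. ∎

### B.3 PROOF OF PROPOSITION 1

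Fix $(E_1,\dots,E_T)\in\mathcal E^T$, which determines the weights. Let $y_t$ be the fraction of the weight lying on $E_t$ at the start of round $t$. The sequence has probability at most $\prod_t(1-y_t)^s\le\exp(-s\sum_ty_t)$.

The final total weight is $W=m\prod_t(1+(\beta-1)y_t)$. Let $K$ be a $d$-set meeting every member of $\mathcal E$. The product of the final weights on $K$ is at least $\beta^T$, and by AM–GM it is at most $(W/d)^d$. Hence

$$T\ln\beta\le D+d(\beta-1)\sum_ty_t.$$

A union bound gives the first claim. The second follows with $c=a(\ln a-1/b)/(a-1)-1$, which is positive by the assumption on $b$. ∎

### B.4 PROOF OF THEOREM 2, PART 1

Let $T=\lfloor bD\rfloor$. Regularity gives $D\to\infty$, $N\to\infty$ and $\ln\binom md=(1+o(1))D$. Hence $1-\binom md^{-1/T}\to1-e^{-1/b}<e^{-1/a}$. The bracket in (1) is therefore $N^{-\Omega(1)}$. ∎

## C LOWER BOUNDS

### C.1 THE PLANTED FAMILY

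Both proofs use the following construction, with parameters $\epsilon\in(0,1)$ and $\gamma\in(0,1/2]$. Put

$$M=\lfloor m/d\rfloor,\qquad q=\epsilon^{1/d},\qquad j=\lceil\gamma d\rceil,\qquad\alpha=1-\epsilon^{1-\gamma}.$$

Fix $d$ disjoint blocks of $M$ points. A *key* consists of one point from each block. Let $\nu$ be the law of a random set $F\subseteq[m]$ that omits each point independently with probability $q$. Let $\nu_K$ be $\nu$ conditioned on meeting the key $K$, an event of probability $1-\epsilon$.

Draw a uniform key $K$, and then draw $F_1,\dots,F_{N-1}$ independently from $\nu_K$. The input space is $[m]$, all true labels are 0, and the hypotheses are the indicators of the sets $F_i$ and of $\emptyset$. Since $K$ meets every $F_i$, any interpolating learner using these hypotheses belongs to $\mathcal L(m,d,N)$.

Call $S$ *near* $K$ if $|S\cap K|\ge j$, and *far* otherwise. By concavity of $y\mapsto1-\epsilon^y$, a far set satisfies

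$$1-q^{|K\setminus S|}\ge\alpha\ge(1-\gamma)(1-\epsilon).\tag{2}$$

Since $\nu_K(F\cap S=\emptyset)=q^{|S|}(1-q^{|K\setminus S|})/(1-\epsilon)$,

$$\nu_K(F\cap S=\emptyset)\le q^{|S|}\ \text{ for all }S,\qquad\nu_K(F\cap S=\emptyset)\ge q^{|S|}/2\ \text{ for far }S.\tag{3}$$

By fixing its coins, we may assume the teacher is deterministic. We take $T$ to be an integer and treat the output as one additional query.

### C.2 PROOF OF THEOREM 2, PART 2

Choose a constant $\epsilon$ with $e^{-1/a}<\epsilon<1-e^{-1/b}$, and let $g=-\ln(1-\epsilon)$. Put $s=ad\ln N$ and $T=\lfloor bD\rfloor$. Then

$$bg<1,\qquad q^s=N^{\sigma-1}\quad\text{where }\sigma=1-a\ln(1/\epsilon)\in(0,1).$$

We begin with a scalar inequality, which determines the choice of $\gamma$.

**Lemma 1.** *For $x\in[0,1]$, let $\rho=\frac{1-\epsilon^x}{1-\epsilon}$ and $w=\frac{1-\epsilon^{1-x}}{1-\epsilon}$. There is $C=C(\epsilon)>0$ such that for all such $x$ and all $\theta\in(0,1/2]$,*

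$$\rho\,(1-\theta^2)^{-1-\theta}e^{\theta g}+(1-\rho)w^\theta\le\exp\big(\theta(g+C\theta)x\big).$$

*Proof.* By continuity we may take $x<1$. The function

$$\phi(z)=\frac{-\ln(1-z)}{z}\cdot\frac{1-z}{-\ln z}=\Big(\sum_{i\ge0}\frac{z^i}{i+1}\Big)\int_0^1z^y\,dy$$

is increasing on $(0,1)$. Take $z=\epsilon^{1-x}\ge\epsilon$. Then $1-\rho=\frac{\epsilon(1-z)}{z(1-\epsilon)}$, so

$$-(1-\rho)\ln(1-z)=\frac{\epsilon}{1-\epsilon}\,\phi(z)\ln\frac1z\ \ge\ \frac{\epsilon}{1-\epsilon}\,\phi(\epsilon)(1-x)\ln\frac1\epsilon=(1-x)g.$$

As $\ln w=\ln(1-z)+g$, this says

$$\rho g+(1-\rho)\ln w\le xg.\tag{4}$$

By Taylor expansion, $(1-\theta^2)^{-1-\theta}e^{\theta g}\le1+\theta g+C_1\theta^2$ for some $C_1=C_1(\epsilon)$. Since $w\le1$, we also have $w^\theta\le1+\theta\ln w+\frac12\theta^2\ln^2w$. By (4), the left side of the lemma is at most

$$1+\theta gx+\theta^2\left(C_1\rho+\tfrac12(1-\rho)\ln^2w\right).$$

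It remains to show that the last parenthesis is $O_\epsilon(x)$. We have $\rho\le x\ln(1/\epsilon)/(1-\epsilon)$. Moreover $1-\rho=\epsilon^xw\le w$, and $w\ge1-x$ by concavity. Using $|\ln w|\le w^{-1/2}-w^{1/2}$, we get $(1-\rho)\ln^2w\le(1-w)^2\le x$. ∎

Fix constants $\theta\in(0,1/2]$ and $\eta>0$ with $b(g+C\theta)<1-\eta$, and set $\gamma=\theta^2$. For large $M$,

$$T(g+C\theta)/d\le(1-\eta)\ln M.\tag{5}$$

**The learner.** Form $H=\lceil N^{\sigma/2}\rceil$ disjoint bins, each holding $\lfloor(N-1)/H\rfloor$ of the indices $1,\dots,N-1$. Assign an independent uniform bin to every $S\subseteq[m]$. If $|S|\le s$, let $E(S)$ be the first $F_i$ in the bin of $S$ that is disjoint from $S$. If there is none, or if $|S|>s$, let $E(S)=\emptyset$. Every outcome of these choices is a deterministic interpolating learner.

Repeated queries and queries larger than $s$ have known answers. We may therefore assume that the teacher makes exactly $T+1$ distinct queries $S_1,\dots,S_{T+1}$, each of size at most $s$. It succeeds only if one of them is answered by $\emptyset$.

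**Reduction to fresh answers.** In the *ideal game*, a far query $S$ receives a fresh sample from $\nu_K(\,\cdot\mid F\cap S=\emptyset)$, which is nonempty. The game ends at the first near query.

In the real game, condition on $K$, and expose bin assignments and bin contents only when they are needed. A new query falls in a previously used bin with probability at most $T/H$. By (3), an unused bin contains a set disjoint from a given far query, except with probability $\exp(-\Omega(N^{\sigma/2}))$. The first such set has exactly the ideal law.

Since $T=N^{o(1)}$, the two games can be coupled to agree until the first near query, except with probability $o(1)$. The success probability is thus at most $o(1)+\sum_{t\le T+1}p_t$, where $p_t$ is the probability that $S_t$ is the first near query of the ideal game. We show that $p_t=e^{-\Omega(D)}$ uniformly in $t$.

**Change of measure.** In the *null game*, the query $S_t$ receives a fresh sample $E_t$ from $\nu(\,\cdot\mid F\cap S_t=\emptyset)$. This game has no key. Extend the teacher's strategy to all answer sequences, keeping $|S_t|\le s$, and write $\mathbb E_0$ for expectation in the null game. For each key $K$ define

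$$\lambda_t(K)=\begin{cases}\dfrac{\mathbf 1[E_t\cap K\ne\emptyset]}{1-q^{|K\setminus S_t|}}&\text{if $S_t$ is far from $K$},\\[2mm]0&\text{otherwise},\end{cases}\qquad\Lambda_t(K)=\prod_{i\le t}\lambda_i(K).$$

For a far query, $\lambda_t(K)$ is the likelihood ratio of the ideal answer to the null answer. Hence

$$p_t=\mathbb E_0\Big[M^{-d}\sum_K\Lambda_{t-1}(K)\,\mathbf 1[S_t\text{ is near }K]\Big].\tag{6}$$

For $B\subseteq K$, define the following sum over keys $K'$:

$$Y_t(K,B)=M^{-d}\sum_{K':\,K'\cap K=B}\Lambda_t(K').$$

**Lemma 2.** *For every key $K$, every $B\subseteq K$ and $0\le t\le T$,*

$$\mathbb E_0\big[\Lambda_t(K)\,Y_t(K,B)^\theta\big]\le M^{-\theta\eta|B|}.$$

*Proof.* Write $Y_t=Y_t(K,B)$ and $X_t=\Lambda_t(K)Y_t^\theta$. Then $X_0\le M^{-\theta|B|}$. By (5), it suffices to prove

$$\mathbb E_0[X_t\mid E_1,\dots,E_{t-1}]\le X_{t-1}\exp\big(\theta(g+C\theta)|B|/d\big).\tag{7}$$

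Condition on these answers, which fix $S=S_t$. If $S$ is near $K$, then $X_t=0$. Otherwise let $n=|B\setminus S|$ and $x=n/d$, and take $\rho,w$ from Lemma 1.

Condition further on $E_t\cap K$. This determines $\lambda_t(K)$ and does not affect the points outside $K$. Consider a key $K'$ with $K'\cap K=B$. If $S$ is near $K'$, then $\lambda_t(K')=0$. If not, put $u=|K'\setminus S|$. There are two cases.

- If $E_t$ meets $B$, then (2) gives $\lambda_t(K')\le e^g/(1-\gamma)$.
- If $E_t$ avoids $B$, it can meet $K'$ only in $u-n$ points, all outside $K$. The conditional mean of $\lambda_t(K')$ is
$$\frac{1-q^{u-n}}{1-q^u}=1-\frac{q^{-n}-1}{q^{-u}-1}\le\frac{1-q^{d-n}}{1-q^d}=w.$$

By Jensen's inequality, the conditional mean of $Y_t^\theta$ is at most $Y_{t-1}^\theta e^{\theta g}(1-\gamma)^{-\theta}$ in the first case, and at most $Y_{t-1}^\theta w^\theta$ in the second.

Now average over $E_t\cap K$ with the weight $\lambda_t(K)$, which has mean 1. The first case has total weight $\rho'=(1-q^n)/(1-q^{|K\setminus S|})$, and the second has weight $1-\rho'$. By (2) and $|K\setminus S|\le d$, we have $\rho\le\rho'\le\rho/(1-\gamma)$. So the left side of (7) is at most

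$$X_{t-1}\left(\rho(1-\gamma)^{-1-\theta}e^{\theta g}+(1-\rho)w^\theta\right).$$

Since $\gamma=\theta^2$ and $x\le|B|/d$, Lemma 1 gives (7). ∎

**Conclusion.** Fix $t\le T+1$. For each $j$-set $A\subseteq[m]$, put $Z_A=M^{-d}\sum_{K\supseteq A}\Lambda_{t-1}(K)$. A query near $K$ contains a $j$-subset of $K$, and $S_t$ has at most $(es/j)^j$ subsets of size $j$. So (6) and Hölder's inequality give

$$p_t^{1+\theta}\le\Big(\mathbb E_0\sum_A\mathbf 1[A\subseteq S_t]\,Z_A\Big)^{1+\theta}\le(es/j)^{j\theta}\;\mathbb E_0\sum_AZ_A^{1+\theta}.$$

If $A\subseteq K$, then $Z_A=\sum_{B:\,A\subseteq B\subseteq K}Y_{t-1}(K,B)$. Subadditivity of $y\mapsto y^\theta$ yields

$$\sum_AZ_A^{1+\theta}=M^{-d}\sum_K\Lambda_{t-1}(K)\sum_{A\subseteq K}Z_A^\theta\le M^{-d}\sum_K\ \sum_{A\subseteq B\subseteq K}\Lambda_{t-1}(K)\,Y_{t-1}(K,B)^\theta.$$

Each key has at most $3^d$ pairs $(A,B)$, all with $|B|\ge j$. By Lemma 2,

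$$p_t^{1+\theta}\le3^d\left(\frac{es}{j}M^{-\eta}\right)^{j\theta}.$$

Regularity gives $M\to\infty$ and $es/j\le(ea/\gamma)\ln N=M^{o(1)}$. Since $j\ge\gamma d$, the right side is $e^{-\Omega(D)}$. Summing $p_t$ over $T+1=O(D)$ values of $t$ completes the proof. ∎

### C.3 PROOF OF THEOREM 3

Let $s=kd$ and $\epsilon=N^{-(1-\gamma)/k}$. Then $q^s=N^{\gamma-1}$, and the $\alpha$ of Appendix C.1 equals the $\alpha$ of the theorem. The assumption on $T$ forces $R\ge16$, so $m>80s$. It also gives

$$T\le\frac{\ln R}{1-\alpha}\le DN^{1-\gamma}\le N.$$

The learner scans $F_1,\dots,F_{N-1},\emptyset$ in order and returns the first set disjoint from the query. We reveal its index to the teacher as well. Call a query *small* if its size is at most $6s$, and *large* otherwise. Call an index $i<N$ *new* if it has not been returned before.

**Two unlikely events.** The first is that some far set of size at most $s$ meets every $F_i$. There are at most $(em/s)^s\le e^{2kD}$ sets of size at most $s$. By (3), this event has probability at most $\exp(2N^{\gamma/2}-N^\gamma/4)$.

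The second is that some large query is answered by a new index. Fix $i$ and consider the run with $F_i$ deleted from the list, keeping the other indices. It makes the same queries as the real run, up to and including the query at which $i$ is first returned. Given $K$, its queries are independent of $F_i$. By (3), index $i$ is first returned on a large query with probability at most $(T+1)q^{6s}\le(T+1)N^{-3}$. Summing over $i$ bounds the second event by $2/N$.

Call a history *quiet for $K$* if all its small queries are far from $K$ and none of its large queries received a new index. Outside the two events, a successful teacher must make a small near query directly after a quiet history.

**Lemma 3.** *Let $P_K$ be the law of the first $t$ answers given $K$. There is a probability distribution $P_0$, not depending on $K$, such that $P_K(h)\le\alpha^{-2t}P_0(h)$ for every history $h$ that is quiet for $K$.*

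*Proof.* Fix a history, and let $S$ be the next query. For a new index $i$, let $I_i$ be the event that $F$ meets every earlier query whose scan passed index $i$. This event is increasing and depends only on the history. The history constrains each $F_i$ separately. So, given $K$ and the history, the sets with new indices are independent, and $F_i$ has law $\nu_K(\,\cdot\mid I_i)$.

The *default answer* is the previously returned set of least index that is disjoint from $S$, or $\emptyset$ if there is none. The real scan examines, in order, the new indices that precede the default. It returns the default if it passes all of them. Let $U=\{F:F\cap S=\emptyset\}$ and $\pi_i=\nu(U\mid I_i)$.

Define $P_0$ one answer at a time. A large query receives the default. For a small query, scan the same new indices. At index $i$, stop with each particular value $F\in U$ with probability $\alpha\,\nu(F\mid I_i)$, and pass with the remaining probability $1-\alpha\pi_i$. If all are passed, return the default. If some $I_i$ is empty, the history is impossible under every key, and we continue arbitrarily.

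For a large query in a quiet history, $P_0$ gives the observed answer probability 1. Now let $S$ be small and far from $K$, and let $G$ be the increasing event that $F$ meets $K$. Harris's inequality gives $\nu(G\mid I_i)\ge1-\epsilon\ge\alpha$. So the real probability of stopping with value $F$, on reaching index $i$, satisfies

$$\nu_K(F\mid I_i)\le\alpha^{-1}\nu(F\mid I_i).$$

This is $\alpha^{-2}$ times the corresponding probability under $P_0$.

Next apply Harris's inequality to the product measure $\nu(\,\cdot\mid U)$. With (2), it gives $\nu(G\cap I_i\mid U)\ge\alpha\,\nu(I_i\mid U)$. Therefore

$$\nu_K(U\mid I_i)\ge\frac{\nu(U\cap G\cap I_i)}{\nu(I_i)}\ge\alpha\pi_i.$$

Passing an index is thus no more likely under $P_K$ than under $P_0$. Each answer involves at most one stop, so its conditional probability under $P_K$ is at most $\alpha^{-2}$ times that under $P_0$. Multiplying over the $t$ answers proves the lemma. ∎

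A fixed small set $S$ is near a uniform key with probability at most

$$\binom{|S|}{j}M^{-j}\le\left(\frac{6es}{jM}\right)^j\le\left(\frac{40kd}{\gamma m}\right)^j\le\frac1R.$$

Here we used $j\ge\gamma d$, $M\ge m/(2d)$ and $R>1$. Under $P_0$ the queries do not depend on $K$. By Lemma 3, the probability that one of the $T+1$ queries is small, near $K$, and preceded by a quiet history is at most

$$\frac{(T+1)\,\alpha^{-2T}}{R}\le\frac{(\sqrt R/4)\sqrt R}{R}=\frac14.$$

For $N$ large in terms of $\gamma$, the two unlikely events add less than $1/4$. ∎

## D PROOF OF COROLLARY 2

**Part 1.** By passing to subsequences, assume $T/D\to b\in(0,\infty]$.

Suppose $b<\infty$, and let $a_0=-1/\ln(1-e^{-1/b})$. For $a>a_0$, apply part 1 of Theorem 2 with a query constant slightly below $b$. For $a<a_0$, apply part 2 with one slightly above $b$. The optimal size is therefore $(a_0+o(1))d\ln N$.

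Suppose $b=\infty$, and let $\kappa=\ln N/\ln(T/D)$. Then $\kappa\to\infty$, and the claimed size is $(1+o(1))\kappa d$. Eventually $1-\binom md^{-1/T}\le2D/T$. So (1) is at most $1/2$ for

$$k=\left\lceil\frac{\ln(2N)}{\ln(T/(2D))}\right\rceil=(1+o(1))\kappa.$$

For the lower bound, fix $\gamma$ and apply Theorem 3 with $k=(1-\gamma)^3\kappa$. Eventually $1\le k\le\ln N$, so regularity gives $kD=N^{o(1)}$ and $\ln R\sim\gamma D$. Then $T\le\sqrt R/4-1$ because $\ln T=o(D)$, and

$$\frac{\ln R}{4\ln(1/\alpha)}\sim\frac{\gamma D}{4}\left(\frac TD\right)^{1/(1-\gamma)}\gg T.$$

Hence size $(1-\gamma)^3\kappa d$ is not achievable. Let $\gamma\to0$.

**Part 2.** For $k\ge\ln N$ and $c\in[1/4,2]$, we have $-\ln(1-N^{-c/k})=\Theta(\ln(2k/\ln N))$, uniformly. Also $D/\ln(2k/\ln N)=\Omega(d)$. So $\lceil T_0\rceil$ in Theorem 1 has the claimed order.

For the lower bound, take $\gamma=1/2$ in Theorem 3. For large $m/d$, we have $\ln R=\frac d2\ln\frac m{80kd}\ge D/5$. Since $\alpha=1-N^{-1/(4k)}$ satisfies $\ln(1/\alpha)\ge1$, the second term of the minimum is the smaller one. It is $\Omega(D/\ln(2k/\ln N))$.

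**Part 3.** Theorem 1 gives $\lceil T_0\rceil\le N^{1/k+o(1)}$. In Theorem 3, for any fixed $\gamma$, we have $\ln R\sim\gamma D$. Since $\ln N=o(D)$, both terms of the minimum are eventually at least $N^{(1-\gamma)^2/k}$. Let $\gamma\to0$.

The lower bounds drawn from Theorem 3 use only ranked learners, which proves the last assertion. ∎
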